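# A Law of Large Graphs for Pairwise Independent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of $M$ independent graphs on $N$ vertices. Under a stochastic blockmodel with a fixed positive definite block matrix and independent edges, low-rank truncation of the sample mean is known to have relative efficiency asymptotic to $(1/\rho_s+1/\rho_t)/N$. We obtain the same formula when the edges of each graph are only pairwise independent, by replacing truncation with a root of a product of group means. The formula holds uniformly in $M\ge2$ for positive definite block matrices, and uniformly in $M\ge3$ for all invertible ones. Under pairwise independence, no estimator can guarantee it from one graph, and for each fixed $M$ truncation fails in some blockmodel.

## 1 Introduction

A population of graphs, such as a cohort of connectomes, is often summarized by its mean. The entry-wise average $\bar A$ is noisy when there are few graphs, and low-rank structure can remove most of that noise. The manuscript *Law of Large Graphs* [8], published in revised form by Tang et al. (2019) [14], quantifies the gain under the stochastic blockmodel (SBM) of Holland et al. (1983) [7]. For a pair of vertices in blocks with proportions $\rho_s$ and $\rho_t$, truncating the eigendecomposition of $\bar A$ multiplies the mean squared error by about $(1/\rho_s+1/\rho_t)/N$.

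That theorem rests on the limit theorem of Athreya et al. (2016) [3] and requires all edges of a graph to be independent, an assumption that [14] notes may fail for brain graphs. Later spectral theory covers sparse graphs [15], kernels of infinite rank [13] and unequal noise levels across graphs [9], still with independent edges. Dependence has been allowed across graphs [11], within the independent rows of a data matrix [1], through shared and individual latent factors [10], and through a specified correlation model for community detection [16]. Yet the efficiency formula involves only second moments. It is therefore natural to ask whether pairwise independence, studied for random graphs by Alon and Nussboim (2008) [2], is enough. The difficulty is that the noise can then have eigenvalues of order $N$, larger than those of the signal.

Our estimator starts from a product of independent observations of the mean. This idea is due to earlier work on asymmetrization by Chen et al. (2021) [6] and Bordenave et al. (2023) [5]. The closest result is that of Bao et al. (2025) [4], who use such a product to separate signal eigenvalues from noise spikes. Their noise is a finite-rank deformation of the identity times a matrix with independent entries, and their results concern eigenvalues. We take a root of the product and determine the mean squared error of each entry, using only second moments of the edges.

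For an SBM with a fixed positive definite block matrix and pairwise independent edges, we prove the efficiency formula uniformly in $M\ge2$. Three graphs suffice for any invertible block matrix. The proof is a finite-sample expansion that applies to general low-rank means with large nonzero eigenvalues and to correlated edges. We also show that truncation keeps the formula under pairwise independence when $M\to\infty$ and $M=o(N)$, that it can fail for each fixed $M$, and that every estimator can fail when $M=1$.

## 2 Model

We observe independent copies $A^{(1)},\dots,A^{(M)}$ of the adjacency matrix $A$ of a random simple undirected graph on the vertices $1,\dots,N$. The target is a symmetric matrix $P\in[0,1]^{N\times N}$ with $P_{kl}=\mathbb EA_{kl}$ for $k\ne l$. Its diagonal is not observed. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $X^+$ for the pseudoinverse.

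### 2.1 Entry-Wise Mean and Truncation

Let $\bar A=M^{-1}\sum_mA^{(m)}$. The truncation estimator $\hat P$ of [8] keeps the terms of the eigendecomposition of $\bar A$ with the $d$ largest eigenvalues. We allow the diagonal of $\bar A$ to be filled first with arbitrary, possibly data-dependent, numbers in $[0,1]$.

### 2.2 Low-Rank Mean and Stochastic Block Model

We assume that $P$ has rank $d\ge1$ and that its nonzero eigenvalues have modulus at least $\gamma N$. Let $\Pi$ be the orthogonal projection onto its range. Since $\|P\|_F\le N$ and $\Pi e_k=P^+Pe_k$,

$$\gamma\le1,\qquad d\le\gamma^{-2},\qquad |\Pi e_k|\le\frac1{\gamma\sqrt N}.\tag{1}$$

By an SBM we mean that $P_{kl}=B_{\tau_k\tau_l}$, for a fixed invertible $K\times K$ matrix $B$ and deterministic labels $\tau$ whose block sizes satisfy $n_s/N\to\rho_s>0$. This specifies only the mean. Here $d=K$, $\Pi_{kl}=\mathbf 1\{\tau_k=\tau_l\}/n_{\tau_k}$, and we can take $\gamma=\|B^{-1}\|^{-1}\min_sn_s/N$.

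### 2.3 Dependent Edges

Let $\kappa\ge1$ be any number such that

$$\operatorname{Var}(x^TAy)\le\kappa\quad\text{for all unit vectors }x,y.\tag{2}$$

If the edges are pairwise independent, the variance is at most $\frac14\sum_{k<l}(x_ky_l+x_ly_k)^2\le\frac12$, so $\kappa=1$ is allowed. If the absolute correlations of each edge with all the others sum to at most $\vartheta$, then $\kappa=1+\vartheta$ is allowed.

**Example 2.1.** Suppose $1/4\le P_{kl}\le3/4$. For each graph draw new independent uniform signs $\zeta_1,\dots,\zeta_N$. Given the signs, include the edges independently with probabilities $P_{kl}+\zeta_k\zeta_l/4$. Each subject thus has a private two-group structure. Distinct edges are uncorrelated Bernoulli variables, so they are pairwise independent. Nevertheless $\|A-P\|$ is about $N/4$.

### 2.4 Estimator $\tilde P$ Based on a Root of a Product

Let $r\in\{2,3\}$, where $r=2$ is permitted only if $P$ is positive semidefinite. Using the principal branch, set $f(z)=z^{1/r}$ for $\operatorname{Re}z>0$ and $f(z)=-(-z)^{1/r}$ for $\operatorname{Re}z<0$.

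For a real square matrix $G$, let $\operatorname{root}(G)$ be the matrix function that applies $f$ near the $d$ eigenvalues of largest modulus and is zero near the others. If these $d$ eigenvalues are not strictly separated in modulus from the rest, or if one has real part zero, put $\operatorname{root}(G)=0$. The result is always real.

For $M=r=2$, our estimator $\tilde P$ is the symmetric part of $\operatorname{root}(A^{(1)}A^{(2)})$, with entries clipped to $[-b,b]$. For larger $M$ the factors are means of $r$ disjoint groups of graphs, as specified in Section 5.1. The clipping level must satisfy

$$b\ge1+2\max_k\|\Pi e_k\|_1.\tag{3}$$

One can take $b=3$ in an SBM, and $b=1+2/\gamma$ in general.

### 2.5 Performance Evaluation: Relative Efficiency

For an estimator $X$ of $P_{ij}$, $i\neq j$, we use the ratio

$$\mathrm{RE}(\bar A_{ij},X)=\frac{\mathrm{MSE}(X)}{\mathrm{MSE}(\bar A_{ij})},\qquad \mathrm{MSE}(\bar A_{ij})=\frac{P_{ij}(1-P_{ij})}M.$$

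Its limit as $N\to\infty$ is the asymptotic relative efficiency (ARE).

## 3 Results

### 3.1 Theoretical Results

**Theorem 3.1.** *Consider an SBM in which the edges of each graph are pairwise independent. Compute $\tilde P$ with $d=K$ and $b=3$, taking $r=2$ if $B$ is positive definite and $r=3$ otherwise. Let $i\ne j$, $\tau_i=s$, $\tau_j=t$ and $0<B_{st}<1$. Then, uniformly in $M\ge r$,*

$$N\cdot\mathrm{RE}(\bar A_{ij},\tilde P_{ij})=\frac N{n_s}+\frac N{n_t}+O(N^{-1/2}).$$

*The implied constant depends only on $B$ and a lower bound for $\min_un_u/N$. In particular, along every sequence $M\geq r$, the ARE is zero and $N\cdot\mathrm{RE}\to1/\rho_s+1/\rho_t$.*

The theorem follows from an expansion that needs neither blocks nor pairwise independence. Put $\bar W=\bar A-\mathbb E\bar A$ and $L=\bar W\Pi+\Pi\bar W$.

**Lemma 3.2.** *Let $P$ be as in Section 2.2, let $r$ be as in Section 2.4, and assume (2) and (3). There is an absolute constant $c$ such that, with $C=(b/\gamma)^c$, for all $N\ge C$, all $M\ge r$ and all $i,j$,*

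$$\mathbb E(\tilde P_{ij}-P_{ij}-L_{ij})^2\le\frac C{N^2}\Big(\frac\kappa M+\frac{\kappa^2}{M^2}\Big).$$

By the triangle inequality in $L^2$, the lemma gives

$$\Big|\sqrt{\mathrm{MSE}(\tilde P_{ij})}-\sqrt{\operatorname{Var}\big((A\Pi+\Pi A)_{ij}\big)/M}\Big|\le\frac{\sqrt C}N\Big(\frac\kappa M+\frac{\kappa^2}{M^2}\Big)^{1/2}.\tag{4}$$

By (1) and (2), the variance in (4) is at most $4\kappa/(\gamma^2N)$. After enlarging $C$,

$$\mathrm{MSE}(\tilde P_{ij})\le\frac{C\kappa}{MN}\qquad\text{whenever }\kappa\le MN.\tag{5}$$

In an SBM, $(A\Pi+\Pi A)_{ij}$ equals

$$Z_{ij}=\frac1{n_t}\sum_{k:\tau_k=t}A_{ik}+\frac1{n_s}\sum_{k:\tau_k=s}A_{jk}.$$

So (4) also gives the efficiency for correlated edges. If $\kappa=o(\sqrt N)$ and $N\operatorname{Var}(Z_{ij})/(B_{st}(1-B_{st}))$ converges, then $N\cdot\mathrm{RE}$ has the same limit.

### 3.2 Comparison with Truncation

**Theorem 3.3.** *(a) In the setting of Theorem 3.1 with $B$ positive definite, suppose $M\to\infty$ and $M=o(N)$. Then $N\cdot\mathrm{RE}(\bar A_{ij},\hat P_{ij})\to1/\rho_s+1/\rho_t$.*

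*(b) For each fixed $M$ there is an SBM with two equal blocks, positive definite $B$ and pairwise independent edges, for which*

$$\liminf_{N\to\infty}\frac1{N(N-1)}\sum_{i\ne j}\mathrm{RE}(\bar A_{ij},\hat P_{ij})\ge\frac1{16M}.$$

*This holds for every choice of embedding dimension, including data-dependent ones.*

In the model of part (b), with $M\ge2$, the relative efficiency of $\tilde P$ is asymptotic to $4/N$. Truncation therefore loses a factor of order $N$.

### 3.3 Lower Bounds

Neither the need for a second graph nor the order in (5) comes from our choice of estimator.

**Theorem 3.4.** *(a) Let $M=1$, $B=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}$, and let the edges follow Example 2.1. For large $N$ and any estimator of $P_{12}$, there is a labeling with $|n_1-N/2|\le N^{2/3}$ under which the relative efficiency is at least $1/7$.*

*(b) Let $N\ge2$, $M\ge1$ and $1\le\kappa\le N$. For any estimator of $P_{12}$, there is a graph distribution satisfying (2), with $P$ positive semidefinite of rank one and $\gamma=1/2$, under which the MSE is at least $\kappa/(800MN)$.*

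## 4 Discussion

For fixed positive definite blockmodels, the law of large graphs needs only pairwise independent edges once two graphs are available. The estimator has to change, because averaging a bounded number of graphs does not always separate shared structure from individual structure.

The constant $1/\rho_s+1/\rho_t$ is the exact limit for $\tilde P$, but we do not claim that it is optimal. With independent edges, clustering followed by block averaging can do better. Lemma 3.2 lets $\gamma$ decay like a small power of $N$, but it does not reach the sparsity covered by the independent-edge theory [15]. We have not evaluated the estimator on simulated or real data.

## 5 Methods

### 5.1 Algorithm: $\tilde P$

**Algorithm 1** (the split estimate $S$)

1. **Input:** an ordered list of $m\ge r$ graphs.
2. Cut the list into $r$ consecutive groups whose sizes depend only on $m$ and differ by at most one.
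3. Let $Y_a$ be the mean adjacency matrix of group $a$.
4. If group $a$ has at least $r$ graphs, run Algorithm 1 on that group alone. Clip the diagonal of the output to $[0,1]$ and use it as the diagonal of $Y_a$.
5. Compute $X=\operatorname{root}(Y_1\cdots Y_r)$.
6. Return $S=(X+X^T)/2$, with entries clipped to $[-b,b]$.

The estimator $\tilde P$ is the average of $S$ over the $M$ cyclic shifts of the list $A^{(1)},\dots,A^{(M)}$. Each shift needs fewer than $M$ eigendecompositions.

### 5.2 Choosing Dimension

Instead of knowing $d$, one can keep the eigenvalues of $Y_1\cdots Y_r$ with modulus above $(\gamma N)^r/2$. The two rules agree on the event $\mathcal E$ of Section 6.1, and off that event the proof uses only clipping. Lemma 3.2 therefore holds for both. Taking $\gamma=1/\log N$ makes $C$ polylogarithmic in an SBM, so the limit in Theorem 3.1 holds without knowledge of $K$.

### 5.3 Diagonal Augmentation

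Filling the diagonal from a low-rank fit is the idea of Scheinerman and Tucker (2010) [12]. Step 4 does this separately within each group, which keeps the $Y_a$ independent. This step is what allows $M$ to be arbitrarily large.

### 5.4 Outline for Proof of Relative Efficiency

Although $Y_a-P$ can have spectral norm of order $N$, it becomes negligible when multiplied on both sides by matrices independent of it. In a power of $Y_1\cdots Y_r$, every factor except the first and last can therefore be replaced by $P$. It follows that $\operatorname{root}(Y_1\cdots Y_r)$ is close to $Y_1P^+Y_r$. This matrix is linear in each factor separately, so second moments control its error. The precise statement is as follows.

**Proposition 5.1.** *Let $P,r,b$ be as in Lemma 3.2. Let $Y_1,\dots,Y_r$ be independent random symmetric matrices with entries in $[0,1]$. Suppose that $F_a=Y_a-P$ satisfies $\mathbb E(x^TF_ay)^2\le\sigma^2$ for all $a$ and all unit vectors $x,y$. Let $S$ be given by Steps 5 and 6, and put $F=(F_1+F_r)/2$. Then for all $i,j$, including $i=j$,*

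$$\mathbb E(S-P-F\Pi-\Pi F)_{ij}^2\le C(\sigma^2+\sigma^4)/N^2,$$

*where $C$ is at most an absolute power of $b/\gamma$.*

## 6 Appendix

In Sections 6.1 and 6.2, $C$ and $C_1$ denote quantities bounded by absolute powers of $b/\gamma$. This convention absorbs numerical constants, since (3) forces $b\ge3$.

### 6.1 Proof of Proposition 5.1

Put $Q=P/N$, $H_a=Y_a/N$, $E_a=F_a/N$ and $G=H_1\cdots H_r$. Then $\operatorname{root}(Y_1\cdots Y_r)=N\operatorname{root}(G)$.

**Step 1: a weighted norm.** Let $T$ be the diagonal matrix with $\sqrt N$ in positions $i$ and $j$ and $1$ elsewhere, so that $\|T\|_F^2\le3N$. Define $\|X\|_*=\|TXT\|_F$. Since $\|T^{-1}\|\le1$,

$$\|X\|\le\|X\|_*,\qquad N|X_{ij}|,\ N|X_{ji}|\le\|X\|_*,$$

$$\|XZY\|_*\le\|TX\|_F\|Z\|\|YT\|_F\le\|X\|_*\|Z\|\|Y\|_*.\tag{6}$$

In particular, $\|\cdot\|_*$ is submultiplicative. A matrix with entries bounded by $1/N$, such as $Q$, $H_a$ or $E_a$, has $\|X\|_*\le3$ and $\|X\|\le1$.

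Let $\mathcal F_a=\{Q\}\cup\{H_{a'}:a'\ne a\}$. For $X,Y\in\mathcal F_a$, condition on $(X,Y)$ and apply the moment assumption to each row of $TX$ and each column of $YT$. This gives

$$\mathbb E\|XE_aY\|_*^2\le\frac{\sigma^2}{N^2}\,\mathbb E\big[\|TX\|_F^2\|YT\|_F^2\big]\le\frac{81\sigma^2}{N^2}.$$

Hence $\xi=\sum_a\sum_{X,Y\in\mathcal F_a}\|XE_aY\|_*$ satisfies $\mathbb E\xi^2\le C\sigma^2/N^2$.

**Step 2: replacing interior factors.** Define

$$D_1=G^2-H_1Q^{2r-2}H_r,\qquad D_2=GH_1Q-H_1Q^{r+1}.$$

In the products $G^2$ and $GH_1Q$, neighboring factors never have the same index. Replace the interior factors by $Q$ one at a time, from left to right. Each replacement changes the product by a term containing a block $XE_aY$ with $X,Y\in\mathcal F_a$, and every other factor has $*$-norm at most $3$. Therefore

$$\|D_1\|_*+\|D_2\|_*\le C\xi.\tag{7}$$

**Step 3: an approximate resolvent.** Let

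$$\Omega=\{z:\gamma^r/2<|z|<2,\ |\operatorname{Im}z|<|\operatorname{Re}z|\},\qquad \mathcal Z=\{z:\gamma^r/2\le|z|\le2\}\setminus\Omega.$$

The set $\mathcal Z$ contains $\partial\Omega$. The eigenvalues of $Q^r$ are real, and each is zero or has modulus in $[\gamma^r,1]$. Thus $\|(z-Q^r)^{-1}\|\le3\gamma^{-r}$ on $\mathcal Z$. Set

$$R_0(z)=z^{-1}I+z^{-2}G+z^{-2}H_1Q^{2r-2}(z-Q^r)^{-1}H_r.$$

We have $(z-G)(z^{-1}I+z^{-2}G)=I-z^{-2}G^2$ and $(z-G)H_1Q=H_1Q(z-Q^r)-D_2$. Together these give the identity

$$(z-G)R_0(z)=I-D(z),\qquad D(z)=z^{-2}\big[D_1+D_2Q^{2r-3}(z-Q^r)^{-1}H_r\big].$$

By (6) and (7), $\|D(z)\|_*\le C_1\xi$ on $\mathcal Z$. Let $\mathcal E=\{C_1\xi\le1/2\}$. Markov's inequality gives

$$\mathbb P(\mathcal E^c)\le C\sigma^2/N^2.\tag{8}$$

On $\mathcal E$, for every $z\in\mathcal Z$, the matrix $z-G$ is invertible and $(z-G)^{-1}=R_0(z)\sum_{k\ge0}D(z)^k$. Since $\|R_0(z)-z^{-1}I\|_*\le C$,

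$$\|(z-G)^{-1}-R_0(z)\|_*\le C\xi.\tag{9}$$

**Step 4: locating the eigenvalues.** For $\theta\in[0,1]$, replace every $H_a$ by $(1-\theta)Q+\theta H_a$. By convexity, the blocks in Step 2 still have $*$-norm at most $\xi$, so Steps 2 and 3 hold with the same constants. On $\mathcal E$, the resulting product thus has no eigenvalue in $\mathcal Z$ for any $\theta$. Its spectral norm is at most $1$.

At $\theta=0$ the product is $Q^r$, which has $d$ eigenvalues in $\Omega$ and all others equal to zero. By continuity, $G$ has exactly $d$ eigenvalues in $\Omega$, counted with multiplicity, and the others have modulus below $\gamma^r/2$. Hence, on $\mathcal E$,

$$\operatorname{root}(G)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}f(z)(z-G)^{-1}\,dz.$$

**Step 5: taking the root.** Substitute $R_0$ for the resolvent in this integral. The first two terms of $R_0$ contribute nothing, being holomorphic near $\overline\Omega$. In the third term, the eigenprojection of a nonzero eigenvalue $\lambda$ of $Q$ receives the residue

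$$f(\lambda^r)\lambda^{-2r}\lambda^{2r-2}=\lambda^{-1}.$$

Here $f(\lambda^r)=\lambda$, because either $r=3$ or $\lambda>0$. By (9),

$$\|\operatorname{root}(G)-H_1Q^+H_r\|_*\le C\xi\quad\text{on }\mathcal E.\tag{10}$$

Now expand

$$NH_1Q^+H_r=P+F_1\Pi+\Pi F_r+F_1P^+F_r.$$

Write $P=\sum_{k\le d}\mu_ku_ku_k^T$ with orthonormal $u_k$. The $(i,j)$ entry of the last term is $\sum_k\mu_k^{-1}(e_i^TF_1u_k)(u_k^TF_re_j)$. Since $F_1$ and $F_r$ are independent, its $L^2$ norm is at most $d\sigma^2/(\gamma N)$. The same holds for the $(j,i)$ entry.

The symmetric part of the other three terms is $P+F\Pi+\Pi F$, whose entries lie in $[-b,b]$ by (3). Clipping therefore cannot increase the distance to this matrix. By (10), the second moment in the proposition restricted to $\mathcal E$ is at most $C\,\mathbb E\xi^2+C\sigma^4/N^2$. On $\mathcal E^c$ the distance is at most $2b$, and (8) completes the proof. ∎

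### 6.2 Proof of Lemma 3.2

For a group of $m$ graphs, let $\delta(m)$ be the largest mean squared error, over $k$, of the value that Algorithm 1 puts in position $(k,k)$ of the group mean, as an estimate of $P_{kk}$. We claim that, for $N\ge C$,

$$\delta(m)\le3\kappa/m\quad\text{for all }m\geq1.\tag{11}$$

For $m\le3\kappa$ this is immediate, because $\delta(m)\le1$. Let $m>3\kappa$, so that $m\ge r$, and assume (11) for smaller groups. The subgroup sizes satisfy $m/6\le m_a<m$.

Write $F_a=W_a+\Delta_a$, where $W_a$ is the centered mean of subgroup $a$ and $\Delta_a$ is diagonal. The $F_a$ are independent. For unit vectors $x,y$ we have $\sum_k|x_ky_k|\le1$, so Minkowski's inequality gives $\mathbb E(x^T\Delta_ay)^2\le\delta(m_a)$. Together with (2),

$$\mathbb E(x^TF_ay)^2\le\frac{2\kappa}{m_a}+2\delta(m_a)\le\frac{48\kappa}m.\tag{12}$$

Apply Proposition 5.1 with $\sigma^2=48\kappa/m\le16$. By (1), $\mathbb E(F\Pi+\Pi F)_{kk}^2\le4\sigma^2/(\gamma^2N)$. Clipping to $[0,1]$ does not increase the error, so $\delta(m)\le C\kappa/(mN)$, with $C$ independent of $m$. This proves (11) once $N\ge C$.

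Now fix a cyclic shift of the full list. By (11), the bound (12) holds with $m=M$, so Proposition 5.1 applies with $\sigma^2=48\kappa/M$. Let $W=(W_1+W_r)/2$ and $\Delta=(\Delta_1+\Delta_r)/2$. Then

$$(F\Pi+\Pi F)_{ij}-(W\Pi+\Pi W)_{ij}=(\Delta_{ii}+\Delta_{jj})\Pi_{ij},$$

and this has second moment at most $C\sigma^2/N^2$ by (1) and (11). Hence

$$\mathbb E(S-P-W\Pi-\Pi W)_{ij}^2\le C(\sigma^2+\sigma^4)/N^2.$$

The matrix $W$ is a weighted average of the centered graphs, with weights determined by position in the list. Its average over the cyclic shifts is therefore $\bar W$. Convexity of the square finishes the proof. ∎

### 6.3 Proof of Theorem 3.1

Every edge appearing in $Z_{ij}$ joins blocks $s$ and $t$, so it has variance $v=B_{st}(1-B_{st})$. Only the edge $\{i,j\}$ appears in both sums. Pairwise independence gives

$$\frac{\operatorname{Var}(Z_{ij})}v=\frac{n_t-\mathbf 1\{s=t\}}{n_t^2}+\frac{n_s-\mathbf 1\{s=t\}}{n_s^2}+\frac2{n_sn_t}=\frac1{n_s}+\frac1{n_t}+O(N^{-2}).\tag{13}$$

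Multiply (4), with $\kappa=1$, by $\sqrt{MN/v}$. We obtain

$$\sqrt{N\cdot\mathrm{RE}}=\sqrt{N\operatorname{Var}(Z_{ij})/v}+O(N^{-1/2}),$$

uniformly in $M$. Squaring and using (13) proves the theorem. ∎

The same limit holds in the setting of [8], where the labels are drawn independently from $\rho$ and one conditions on $\tau_i$ and $\tau_j$. For this we need pairwise independence given $\tau$, and $\log M=o(N)$. Indeed, any fixed deviation of the block proportions from $\rho$ has probability exponentially small in $N$, and $|\tilde P_{ij}|\le3$.

### 6.4 Proof of Theorem 3.3

**Part (a).** Here constants depend on $B$ and $\rho$. Let $NH$ be $\bar A$ with its diagonal filled, and put $E=H-Q$. Then $NE=\bar W+\Delta$, where $\Delta$ is diagonal with entries in $[-1,1]$. Write $\|X\|_T=\|TX\|_F$, $\alpha=\|E\|_T$ and $\beta=\|E\Pi\|_T$. Then $\|E\Pi\|\le\beta\le\alpha\le\sqrt3$ and $\|Q\|_T+\|\Pi\|_T\le C$.

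*Deterministic expansion.* Suppose $\|E\|\le\gamma/4$. By Weyl's inequality, the top $d$ eigenvalues of $H$ are at least $3\gamma/4$, and the others have modulus at most $\gamma/4$. Let $\hat\Pi$ be the top eigenprojection and $\Gamma=(H\hat\Pi)^+$. Then $\hat P/N=H\Gamma H$ and $\|\Gamma\|\le C$.

The matrix $X=(I-\hat\Pi)\Pi$ satisfies

$$X=\big[H(I-\hat\Pi)X-(I-\hat\Pi)E\Pi\big]Q^+.$$

Thus $\|X\|\le\|X\|/4+\beta/\gamma$, which gives $\|X\|\le C\beta$. The two projections have equal rank, so $\|(I-\Pi)\hat\Pi\|=\|X\|$.

Put $J=\Gamma Q-\Pi=-X-\Gamma E\Pi$. Then $J=J\Pi$ and $\|J\|\le C\beta$. In the expansion of $(Q+E)\Gamma(Q+E)$ we have

$$\begin{aligned}
Q\Gamma Q&=Q-\Pi E\Pi-QX^TX\Pi-\Pi J^T(E\Pi)\Pi,\\
E\Gamma Q&=E\Pi+EJ\Pi,\\
E\Gamma E&=(E\Pi)\Gamma E+E(I-\Pi)\hat\Pi\Gamma E,
\end{aligned}$$

and $Q\Gamma E$ is the transpose of $E\Gamma Q$. The first inequality in (6) now gives

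$$\|\hat P/N-Q-E\Pi-\Pi E+\Pi E\Pi\|_*\le C\alpha\beta.\tag{14}$$

*Moments.* Let $V_m=(A^{(m)}-\mathbb EA)/N$ and $V=M^{-1}\sum_mV_m$. By (1),

$$\alpha\le\|V\|_T+\sqrt{3/N},\qquad\beta\le\|V\Pi\|_T+C/N.$$

Also $\|V_m\|_T^2\le3$, and $\mathbb E\|V_m\Pi\|_T^2\le3d/N$ by (2). Expand $\|V\|_T^2\|V\Pi\|_T^2$ as a sum over four graph indices. Terms in which some index occurs only once have mean zero. At most $3M^2$ terms remain, each with expectation at most $C/N$ in absolute value. Therefore

$$\mathbb E\alpha^2\beta^2\le C\big(M^{-2}N^{-1}+N^{-2}\big).$$

By (1) and (2), the $(i,j)$ entry of $N(E\Pi+\Pi E-\Pi E\Pi)$ differs from $L_{ij}$ by at most $C/N$ in $L^2$.

*The exceptional event.* We have $\|E\|\le\|V\|_F+1/N$ and $\|V\|_F^2\le1/M+U$, where

$$U=M^{-2}\sum_{m\ne m'}\operatorname{tr}(V_mV_{m'}).$$

Terms from different unordered pairs are uncorrelated. Pairwise independence of the edges gives $\mathbb E\operatorname{tr}(V_1V_2)^2\le1/(8N^2)$, so $\mathbb EU^2\le C/(M^2N^2)$. For large $M$ and $N$, Chebyshev's inequality yields

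$$\mathbb P(\|E\|>\gamma/4)\le C/(M^2N^2).$$

We always have $|L_{ij}|\le2$. We also have $|\hat P_{ij}|\le\sqrt N$, because each row of $\hat P$ is a projection of a row of $NH$. The exceptional event thus contributes at most $C/(M^2N)$.

Combining these bounds with (14),

$$\mathbb E(\hat P_{ij}-P_{ij}-L_{ij})^2\le C\big(M^{-2}N^{-1}+N^{-2}\big)=o\big(1/(MN)\big).$$

Since $\mathbb EL_{ij}^2=\operatorname{Var}(Z_{ij})/M$, part (a) follows from (13).

**Part (b).** Let $N$ be even, let $\chi\in\{\pm1\}^N$ encode two equal blocks, and put $a=1/(8M)$. Take $P=\frac12\mathbf 1\mathbf 1^T+a\chi\chi^T$, with edges as in Example 2.1 and sign vectors $\zeta^{(m)}$. Whatever the filled diagonal,

$$NH=\tfrac12\mathbf 1\mathbf 1^T+2a\sum_{m=1}^M\zeta^{(m)}\zeta^{(m)T}+a\chi\chi^T+R.$$

The diagonal of $R$ is bounded. Given the signs, its entries above the diagonal are independent, centered and bounded. The fourth power of its off-diagonal part therefore has expected trace $O(N^3)$, and $\|R\|=o_{\mathbb P}(N)$.

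After division by $\sqrt N$, the $M+2$ vectors in the display are asymptotically orthonormal. So the eigenvalues of $H$ converge in probability to $1/2$, then $2a$ with multiplicity $M$, then $a$, and then zeros. The eigenprojections of these separated groups converge as well. There are two cases.

- If at most $M+1$ eigenvalues are kept, the kept eigenvectors are asymptotically orthogonal to $\chi$. Then $\chi^T(\hat P-P)\chi=-(a+o_{\mathbb P}(1))N^2$.
- If at least $M+2$ are kept, then $\|\hat P-NH\|=o_{\mathbb P}(N)$. Then $\zeta^{(1)T}(\hat P-P)\zeta^{(1)}=(2a+o_{\mathbb P}(1))N^2$.

The diagonal contributes at most $|\operatorname{tr}\hat P|+N=O(N^{3/2})$ to either quadratic form. By Cauchy–Schwarz,

$$N^{-2}\sum_{i\ne j}(\hat P_{ij}-P_{ij})^2\ge a^2-o_{\mathbb P}(1).$$

Since $\mathrm{MSE}(\bar A_{ij})\le1/(4M)$, the average relative efficiency has limit inferior at least $4Ma^2=1/(16M)$. ∎

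### 6.5 Proof of Theorem 3.4

**Part (a).** Encode the labels by signs $\chi$, and draw them independently and uniformly. Given $(\chi,\zeta)$, the edge probabilities are $\frac12+\frac14(\chi_k\chi_l+\zeta_k\zeta_l)$. Hence $(\chi,\zeta,A)$ and $(\zeta,\chi,A)$ have the same law. For any estimator $g=g(A)$, which we may assume lies in $[0,1]$,

$$\begin{aligned}
2\,\mathbb E\big(g-\tfrac12-\tfrac14\chi_1\chi_2\big)^2&=\mathbb E\Big[\big(g-\tfrac12-\tfrac14\chi_1\chi_2\big)^2+\big(g-\tfrac12-\tfrac14\zeta_1\zeta_2\big)^2\Big]\\
&\ge\tfrac1{32}\,\mathbb E(\chi_1\chi_2-\zeta_1\zeta_2)^2=\tfrac1{16}.
\end{aligned}$$

Labelings with $|n_1-N/2|>N^{2/3}$ have probability $o(1)$. Some other labeling therefore has MSE at least $1/32-o(1)$. Dividing by $\mathrm{MSE}(\bar A_{12})=3/16$ gives $1/6-o(1)$.

**Part (b).** We use Le Cam's two-point method. Put $\eta^2=\kappa/(25N)$ and $h_1=\eta/(2\sqrt M)$, and let $h\in\{0,h_1\}$. For each graph draw a sign $\omega$ with mean $h/\eta$. Given $\omega$, include the edges independently, with probability $\frac12+\eta\omega$ for edges at vertex $1$ and $\frac12$ for the others.

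The mean is described by $P=ww^T$, where $w_1=(1+2h)/\sqrt2$ and $w_k=1/\sqrt2$ for $k>1$. This matrix has entries in $[0,1]$, its nonzero eigenvalue is at least $N/2$, and $P_{12}=\frac12+h$.

The star centered at vertex $1$ has spectral norm $\sqrt{N-1}$. Conditioning on $\omega$ therefore gives $\operatorname{Var}(x^TAy)\le\frac12+\eta^2N\le\kappa$ for unit $x,y$, so (2) holds.

The data depend on $h$ only through the $M$ signs. The Kullback–Leibler divergence of the law with $h=h_1$ from the law with $h=0$ is thus at most $M(h_1/\eta)^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. For any estimator, the two risks consequently sum to at least $\frac12h_1^2\cdot\frac12$. One of them is at least $h_1^2/8=\kappa/(800MN)$. ∎
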